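# VECTORS OF SURVIVAL FUNCTIONS WITH UNBALANCED SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lévy copulas yield priors for two dependent survival functions. We ask what such a prior concludes about one group when the sample from the *other* group grows. We consider homogeneous priors with fixed parameters whose marginal Lévy densities behave as a power at the origin, data without tied deaths, and a bounded time interval. With the first sample empty, we characterize when the posterior has a non-zero limit. The second sample then acts through a subordinator run on its true cumulative hazard, and we show how a fixed first sample updates this limit. For the Clayton copula we obtain the complete phase diagram. With gamma margins, the survival function of the small group collapses to zero whatever that group's own data show. For every symmetric prior whose jumps are all shared, the lower limit of the estimated survival of the small group is at most the limit for the large group. Finally, for margins of gamma type, we bound from above and below the largest influence that one sample can have on the other, and construct priors for which this influence vanishes as the affected sample grows. If it vanishes at a polynomial rate in both directions, only finitely many jumps can be shared in bounded time.

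*Key words and phrases:* Bayesian nonparametrics, Borrowing of information, Completely random measures, Lévy copulas, Neutral to the right priors, Right-censored data, Subordination.

## 1. Introduction

A neutral to the right (NTR) prior, in the sense of Doksum (1974), represents a survival function through a completely random measure. Epifani and Lijoi (2009) extended the construction to two samples by setting

$$S_i(t)=\exp\{-\mu_i(0,t]\},\qquad i=1,2, \tag{1.1}$$

where $(\mu_1,\mu_2)$ has independent increments and its jumps are linked by a Lévy copula (Kallsen and Tankov, 2006). Given $(\mu_1,\mu_2)$, the lifetimes are independent and those in group $i$ have survival function $S_i$. The model is conjugate under right censoring, and it lets each group borrow information from the other.

Borrowing matters most when one group is small and the other is large, as when a few treated patients are compared with a registry of controls. In this paper we therefore ask what the posterior says about $S_1$ when the size $n$ of the second sample diverges. The answer is delicate for the following reason. Each death in the second sample reveals a jump of $\mu_2$, which may be accompanied by a jump of $\mu_1$. Continuous data reveal of the order of $n$ such jumps, and their total effect on $\mu_1$ may vanish, converge or explode.

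We consider homogeneous priors with fixed parameters, marginal Lévy densities of order $x^{-1-\alpha_i}$ at the origin, untied deaths and a bounded time interval. In this setting we obtain four results.

(i) A derivative of the Lévy measure at one axis determines the limit of the posterior, and the second sample acts through a subordinator. With an empty first sample, the existence of this derivative is also necessary for a non-zero limit.

(ii) For the Clayton copula with parameter $\theta$, the outcome is decided by comparing $\alpha_2$ with $\max\{\alpha_1,1/(1+\theta)\}$. With gamma margins, $S_1$ collapses to zero. With equal $\alpha$-stable margins and $\theta=1/\alpha$, the posterior becomes certain that the small group has $1/\alpha$ times the hazard of the large one.

(iii) The bias against the small group is not peculiar to the Clayton copula. If the prior is symmetric and all jumps are shared, the Bayes estimates satisfy $\liminf\hat S_1(t)\le\lim\hat S_2(t)$, whatever the first sample is.

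(iv) For margins of gamma type, we bound the worst-case influence of one sample on the other from both sides, uniformly in the size of the influencing sample. The bounds lead to explicit priors that borrow from an arbitrarily large sample and can still be overruled by a group's own data.

For a single sample, the asymptotics of NTR posteriors were studied by Kim and Lee (2001, 2004) and by Dey, Erickson and Ramamoorthi (2003). We take from Kim and Lee the idea of summing the small posterior jumps at the observed deaths. The fact that an NTR posterior may converge to a wrong multiple of the true cumulative hazard is also theirs. Model (1.1) was extended to several samples by Riva-Palacio and Leisen (2018). Riva-Palacio, Leisen and Griffin (2022) developed a regression version, with large-sample results, using the compound random measures of Griffin and Leisen (2017). In other settings, Nguyen (2016) quantified the gain from borrowing in hierarchical Dirichlet models, Hahn (2019) illustrated the risk of borrowing in a parametric example, and Gu and Yin (2024) built a survival prior from historical data. To our knowledge, neither the limit with one sample held fixed nor bounds that are uniform in the other sample have been obtained for vectors of NTR priors.

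Section 2 fixes the notation and Section 3 describes the limit of the posterior. Section 4 treats the Clayton copula, and Section 5 general symmetric priors. Section 6 deals with priors whose influence vanishes, and Section 7 concludes. The proofs are collected in the Appendix.

## 2. Some preliminaries

Let $(\mu_1,\mu_2)$ be a vector of completely random measures without drift or fixed jumps, with Lévy intensity $\mathrm d\gamma(t)\,\nu(\mathrm dx_1,\mathrm dx_2)$. The function $\gamma$ is continuous, with $\gamma(0)=0$, $\gamma(\infty)=\infty$ and a positive continuous derivative on $(0,\infty)$. The measure $\nu$ on $[0,\infty)^2\setminus\{0\}$ integrates $1\wedge\|x\|$. Put

$$\psi(\lambda_1,\lambda_2)=\int(1-e^{-\lambda_1x_1-\lambda_2x_2})\,\mathrm d\nu,\qquad \psi^0(\lambda)=\int_{\{x_2=0\}}(1-e^{-\lambda x_1})\,\mathrm d\nu .$$

A jump is *shared* if $x_1x_2>0$, and *private* otherwise. When $\nu$ has a density, as it does for the Clayton copula, all jumps are shared and $\psi^0=0$.

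We assume throughout that the marginal Lévy measures have densities such that

$$\nu_i(x)\sim \frac{A_i}{\Gamma(1-\alpha_i)}\,x^{-1-\alpha_i}\quad (x\downarrow0),\qquad A_i>0,\quad 0\le\alpha_i<1 . \tag{2.1}$$

This covers stable and generalized gamma margins. The case $\alpha_i=0$, which we call *gamma type*, includes the gamma and the homogeneous beta process priors. The tail integrals are $U_i(x)=\int_x^\infty\nu_i(z)\,\mathrm dz$.

Write $v_i=1-e^{-x_i}$ and $\Delta g(m)=g(m+1)-g(m)$. For $m,k\ge0$ define

$$h_i(m,k)=\int v_i\,e^{-mx_1-kx_2}\,\mathrm d\nu,\qquad \kappa_{m,k}=\int v_1v_2\,e^{-mx_1-kx_2}\,\mathrm d\nu .$$

The number $\kappa_{0,0}$ is the dependence coefficient $\kappa(\theta)$ of Epifani and Lijoi, and $\kappa_{m,k}$ is its posterior value when $m$ and $k$ units are at risk. For the margins, put $a_{1,k}=h_1(k,0)$ and $a_{2,k}=h_2(0,k)$. By (2.1),

$$a_{i,k}\sim A_ik^{\alpha_i-1},\qquad a_{i,k}-a_{i,k+1}\sim(1-\alpha_i)\,a_{i,k}/k . \tag{2.2}$$

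Since $\sum_{j\ge0}v_ie^{-jx_i}=\mathbb 1_{\{x_i>0\}}$, we have, for integers $m,k\ge0$,

$$h_1(m,k)=\Delta\psi^0(m)+\sum_{j\ge k}\kappa_{m,j},\qquad \sum_{m,k\ge0}\kappa_{m,k}=\nu\big((0,\infty)^2\big). \tag{2.3}$$

We also set $R(m)=\sum_{j\ge0}\kappa_{m,j}=\int_{\{x_2>0\}}v_1e^{-mx_1}\,\mathrm d\nu$, so that $R(m)\le a_{1,m}$.

The data $\boldsymbol D=(\boldsymbol D_1,\boldsymbol D_2)$ are two right-censored samples of sizes $n_1$ and $n_2$. Let $\mathcal T_i$ be the set of observed death times in group $i$. *All death times are assumed to be distinct.* Let $N_i(t)$ be the number of units in group $i$ known to survive beyond $t$, and put $N=(N_1,N_2)$. The posterior is given by

$$\mathrm E\big[e^{-\int f_1\mathrm d\mu_1-\int f_2\mathrm d\mu_2}\,\big|\,\boldsymbol D\big]=e^{-\int[\psi(N+f)-\psi(N)]\,\mathrm d\gamma}\ \prod_{i=1}^2\prod_{T\in\mathcal T_i}\frac{h_i(N(T)+f(T))}{h_i(N(T))}, \tag{2.4}$$

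where $f=(f_1,f_2)\ge0$. In words, the intensity is multiplied by $e^{-N_1x_1-N_2x_2}$, and each $T\in\mathcal T_i$ carries an independent jump with law proportional to $v_ie^{-N_1(T)x_1-N_2(T)x_2}\,\mathrm d\nu$.

This is Proposition 7 of Epifani and Lijoi (2009). For untied deaths it does not require $\nu$ to have a density. Indeed, deaths occur at total rate $\psi(N)\gamma'$, and a given unit of group $i$ dies alone, leaving $N$ survivors, at rate $h_i(N)\gamma'$. The marginal likelihood is therefore $e^{-\int\psi(N)\mathrm d\gamma}\prod_i\prod_{T\in\mathcal T_i}\gamma'(T)h_i(N(T))$. Multiplying by $S_i(t)$ amounts to adding a unit censored at $t$. This gives (2.4) for all joint moments of the $S_i(t)$, and these determine the posterior.

Let $\hat S_i(t)=\mathrm E[S_i(t)\mid\boldsymbol D]$. Since $h_2(m,k)-h_2(m+1,k)=\kappa_{m,k}$ and $h_2(m,k)\le a_{2,k}$, formula (2.4) implies

$$-\log\hat S_1(t)\ \ge \sum_{T\in\mathcal T_2,\ T\le t}\frac{\kappa_{n_1,N_2(T)}}{a_{2,N_2(T)}} . \tag{2.5}$$

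In Sections 3–5 the first sample is arbitrary and fixed, unless we say otherwise. The second consists of $n=n_2$ independent lifetimes $Y$ with absolutely continuous survival function $S_0=e^{-\Lambda_0}$, subject to independent and identically distributed censoring times $c$. We put $y(t)=\mathbb P[Y>t,\,c\ge t]$ and fix $\tau$ with $y(\tau)>0$ and $\Lambda_0(\tau)>0$. Limits are taken as $n\to\infty$ and hold almost surely with respect to the second sample.

## 3. Posterior analysis with one large sample

The limit is governed by the following condition on the prior.

**Condition (L).** For every integer $\lambda\ge0$ there exists the finite limit

$$\varphi(\lambda)=\lim_{\varepsilon\downarrow0}\ \frac{\int_{\{x_2\le\varepsilon\}}x_2\,(1-e^{-\lambda x_1})\,\mathrm d\nu}{\int_{\{x_2\le\varepsilon\}}x_2^2\,\mathrm d\nu}. \tag{3.1}$$

To interpret it, disintegrate $\nu$ with respect to $x_2>0$. Let $X$ have, under $\mathbb P_x$, the law of the jump of $\mu_1$ given that $\mu_2$ jumps by $x$. The ratio in (3.1) is a weighted average of $x^{-1}\mathrm E_x[1-e^{-\lambda X}]$ over $x\le\varepsilon$. Hence (L) holds whenever

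$$x^{-1}\,\mathrm E_x[1-e^{-\lambda X}]\to\varphi(\lambda)\qquad(x\downarrow0). \tag{3.2}$$

Under (L), the function $\varphi$ extends to the Laplace exponent of a possibly killed subordinator $\xi$, whose drift is $d=\lim_m\Delta\varphi(m)$. This is proved in Lemma A.1.

**Proposition 1.** *Put $\Lambda=(1-\alpha_2)\Lambda_0$.*

(i) *For $t\le\tau$, the posterior law of $S_2(t)$ converges to the point mass at $e^{-\Lambda(t)}$.*

(ii) *Assume* (L). *Let $\chi=\psi^0$ if $\psi^0\neq0$, and $\chi=\varphi$ otherwise. If $\chi$ is constant on $(0,\infty)$, assume also that the first sample has no deaths in $(0,\tau]$. Then the finite-dimensional posterior distributions of $S_1$ on $[0,\tau]$ converge to those of $e^{-\mu_1^\infty(0,\cdot\,]}$, where $\mathrm E\,e^{-\int f\mathrm d\mu_1^\infty}$ equals*

$$e^{-\int[\psi^0(N_1+f)-\psi^0(N_1)]\,\mathrm d\gamma\ -\int[\varphi(N_1+f)-\varphi(N_1)]\,\mathrm d\Lambda}\prod_{T\in\mathcal T_1,\,T\le\tau}\frac{\Delta\chi(N_1(T)+f(T))}{\Delta\chi(N_1(T))}. \tag{3.3}$$

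(iii) *Conversely, let $n_1=0$ and let the second sample be uncensored. Suppose that, almost surely, the posterior law of $S_1(t)$ converges for every $t\le\tau$ to a limit other than the point mass at $0$. Then* (L) *holds.*

(iv) *If*

$$x^{-1}\,\mathrm E_x[X\mathbb 1_{\{X\le1\}}]\to\infty\qquad(x\downarrow0), \tag{3.4}$$

*then $\hat S_1(t)\to0$ for every $t\le\tau$ with $\Lambda_0(t)>0$.*

We call the behaviour in (iv) *collapse*. Part (i) is the one-sample phenomenon of Kim and Lee (2001), and is recorded for comparison.

For $n_1=0$, formula (3.3) says that

$$\mu_1^\infty(0,t]=\xi^0(\gamma(t))+\xi(\Lambda(t)),$$

where $\xi^0$ is a subordinator with exponent $\psi^0$, independent of $\xi$. Thus, under (L), any copula turns into a hierarchy: apart from its private jumps, $\mu_1$ is subordinated to the limit of $\mu_2$. Subordination of this kind is the starting point of hierarchical models such as that of Camerlenghi, Lijoi and Prünster (2021), whereas here it emerges as a limit. When all jumps are shared, (3.3) is the usual one-sample posterior under the NTR prior $\xi\circ\Lambda$.

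The drift has a special role. Since $\varphi(m+\lambda)-\varphi(m)$ has the same drift for every $m$, one has $\mu_1^\infty\ge d\Lambda$ as measures. No first sample can remove this component.

## 4. The Clayton copula

Let $\nu$ be generated by $C_\theta(u,v)=(u^{-\theta}+v^{-\theta})^{-1/\theta}$, with $0<\theta<\infty$.

**Proposition 2.** *Assume* (2.1) *and put $\alpha_*=\max\{\alpha_1,1/(1+\theta)\}$.*

(i) *If $\alpha_2<\alpha_*$, or if $\alpha_1=\alpha_2=1/(1+\theta)$, the posterior of $S_1$ collapses.*

(ii) *If $\alpha_1=\alpha_2=\alpha>1/(1+\theta)$, then* (L) *holds with $\varphi(\lambda)=d\lambda$, where*

$$d=(A_1/A_2)^{1/\alpha}\int_0^\infty(1+z^{\alpha\theta})^{-1-1/\theta}\,\mathrm dz .$$

*The posterior of $S_1(t)$ concentrates at $S_0(t)^{(1-\alpha)d}$, whatever the first sample is.*

(iii) *If $\alpha_2=1/(1+\theta)>\alpha_1$, then* (L) *holds, and $\xi$ has no drift and tail integral $\{\alpha_2\Gamma(1-\alpha_2)U_1/A_2\}^{1+\theta}$.*

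(iv) *If $\alpha_2>\alpha_*$, then* (L) *holds with $\varphi=0$. If the first sample has no deaths in $(0,\tau]$, then $\hat S_1(\tau)\to1$.*

(v) *If $\alpha_1=\alpha_2=0$, collapse also occurs along every sequence of first samples with $n_1\to\infty$ and $n_2/(n_1\log n_1)\to\infty$.*

With gamma margins, each group analysed alone is estimated consistently (Kim and Lee, 2001). By (v), once the groups are linked by a Clayton copula, an imbalance slightly more than logarithmic drives the estimate for the smaller one to zero.

**Example 1.** (*Stable processes*). Take equal $\alpha$-stable margins and $\theta=1/\alpha$. This is the specification used by Epifani and Lijoi for their skin graft data, here with $\alpha$ fixed. Then $d=\int_0^\infty(1+z)^{-1-\alpha}\mathrm dz=1/\alpha$, and the posterior of $(\mu_1,\mu_2)$ concentrates at

$$\Big(\frac{1-\alpha}{\alpha}\,\Lambda_0,\ (1-\alpha)\,\Lambda_0\Big).$$

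The prior is symmetric, yet the posterior becomes certain of a hazard ratio $1/\alpha>1$ against whichever group is the small one.

**Example 2.** (*Compound random measures*). Proposition 1 applies equally to the vector of Griffin and Leisen (2017) with independent gamma scores of shape $p$ and directing Lévy density $z^{-1}(1-z)^{p-1}$ on $(0,1)$. Its margins are gamma. Given $x_2=x$, the second score has density proportional to $(w-x)^{p-1}e^{-w}$ on $w>x$. Hence $X=xG_1/(x+G_2)$, with $G_1,G_2$ independent gamma variables of shape $p$.

For $p>1$, dominated convergence in (3.2) gives $\varphi(\lambda)=\lambda p/(p-1)$, so $S_1$ concentrates at $S_0^{\,p/(p-1)}$. For $p\le1$, Fatou's lemma gives (3.4), so the posterior collapses.

## 5. Symmetric priors

Both examples end against the small group. We now show that no symmetric prior with all jumps shared can reverse this. Let

$$\pi=\liminf_{m\to\infty}R(m)/a_{1,m}\in[0,1]$$

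be the proportion of small jumps that are shared. If $\nu$ has a density, then $\pi=1$.

**Proposition 3.** *Assume* (2.1), *and let $\nu$ be invariant under exchange of the coordinates. For every first sample and every $t\le\tau$,*

$$\liminf_{n\to\infty}\hat S_1(t)\ \le\ \Big(\lim_{n\to\infty}\hat S_2(t)\Big)^{\pi}. \tag{5.1}$$

*If* (L) *holds, then $d\ge\pi$. In particular, if* (L) *holds and all jumps are shared, then $\mu_1^\infty\ge\Lambda$ on $(0,\tau]$ with probability one.*

Suppose that all jumps are shared, that every treated patient is alive at $\tau$, and that half of the controls die. However large the treated group is, (5.1) shows that a suitably large control group erases the estimated benefit.

The bound $d\ge\pi$ is sharp. It is attained when a fraction $\pi$ of the marginal Lévy measure is placed on the diagonal and the rest on the axes, as in the additive construction of Lijoi and Nipoti (2014).

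## 6. Priors with vanishing influence

We next look for priors under which a group's own data prevail, however large the other sample is. In this section both margins are of gamma type, and no sampling model is assumed.

Fix $\tau>0$ and $\eta\in(0,1)$. Call a data set *admissible* if its deaths are untied and $N_i(\tau)\ge\eta n_i$ for $i=1,2$. We compare the posterior of $S_1$ given $\boldsymbol D$ with its posterior given $\boldsymbol D_1$ alone, through the Wasserstein distance

$$\inf\ \mathrm E\sup_{t\le\tau}|S_1(t)-S_1'(t)|,$$

where the infimum is over couplings. Let $I_1(m)$ be the supremum of this distance over all admissible data with $N_1(\tau)\ge m$, with no restriction on $n_2$. Define $I_2$ symmetrically, and call $I=\max\{I_1,I_2\}$ the *influence*. Finally, put

$$\omega(m)=\sup_{k=0,1,\dots}(k+1)^2\max\{\kappa_{m,k},\kappa_{k,m}\},\qquad\bar\omega(m)=\frac1{m+1}\sum_{j=0}^m\omega(j).$$

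Both sequences are non-increasing, with values in $[0,\infty]$.

**Proposition 4.** *Assume* (2.1) *with $\alpha_1=\alpha_2=0$. There are constants $c,C>0$, depending only on the prior, $\tau$ and $\eta$, such that for all $m\ge0$*

$$c\,\min\{\omega(m),1\}-\frac{C}{m+1}\ \le\ I(m)\ \le\ C\,\bar\omega(m). \tag{6.1}$$

**Corollary 1.** *Under the assumptions of Proposition 4, the following statements hold.*

(i) *Let $\omega(0)<\infty$ and $0\le p<1$. Then $I(m)=o(m^{-p})$ if and only if $\omega(m)=o(m^{-p})$.*

(ii) *Let* (L) *hold for $\nu$ and for $\nu$ with its coordinates exchanged. Then $I(m)\to0$ if and only if neither of the two subordinators has a drift.*

(iii) *If $\sum_{m\ge1}I(m)/m<\infty$, then $\nu((0,\infty)^2)<\infty$, so that $\mu_1$ and $\mu_2$ share finitely many jumps on each bounded interval.*

(iv) *There is a prior with gamma margins, $\nu((0,\infty)^2)=\infty$ and $I(m)=O(1/\log m)$.*

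Thus even the rate $(\log m)^{-1-\varepsilon}$ rules out every Lévy copula that is unbounded on $(0,\infty)^2$, while the rate $(\log m)^{-1}$ does not. One might suspect that priors with vanishing influence borrow nothing in the limit. In fact they allow a wide range of limits.

**Proposition 5.** *Let $\xi$ be any subordinator without drift or killing that has a Lévy density, and let $A>0$. There is a symmetric $\nu$ with gamma margins $\nu_i(x)=Ae^{-x}/x$ such that* (L) *holds with limit $\xi$ and $I(m)\to0$.*

**Example 3.** (*A prior in closed form*). Give the shared jumps the density

$$A\,\frac{e^{-x_1-x_2}}{x_1+x_2}=A\int_1^\infty e^{-u(x_1+x_2)}\,\mathrm du ,$$

whose total mass is $A$. Place on each axis the positive density $A\{e^{-x}/x-\int_x^\infty z^{-1}e^{-z}\mathrm dz\}$. The margins are then exactly gamma. Put

$$L(\lambda_1,\lambda_2)=\frac{\log(1+\lambda_1)-\log(1+\lambda_2)}{\lambda_1-\lambda_2},$$

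extended by continuity to $\lambda_1=\lambda_2$. Then

$$\psi(\lambda_1,\lambda_2)/A=\log(1+\lambda_1)+\log(1+\lambda_2)-1+L(\lambda_1,0)+L(0,\lambda_2)-L(\lambda_1,\lambda_2),$$

so all the Bayes estimates given by (2.4) are elementary.

The left-hand side of (3.2) equals $\int_0^\infty(1-e^{-\lambda z})e^{-z}(z+x)^{-1}\mathrm dz$, which gives $\varphi(\lambda)=\log(1+\lambda)$. An infinite second sample therefore contributes a gamma process centred at the true $\Lambda_0$, that is, a prior of the kind used by Kalbfleisch (1978). Moreover,

$$\kappa_{m,k}=A\int_1^\infty\frac{\mathrm du}{(u+m)(u+m+1)(u+k)(u+k+1)}\le\frac{A}{(m+1)(k+1)^2}.$$

Hence $I(m)=O(m^{-1}\log m)$, which is negligible on the scale $m^{-1/2}$. The one-sample Bernstein–von Mises theorem of Kim and Lee (2004), whenever it applies, thus carries over to each group for admissible data, whatever the size of the other sample.

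## 7. Concluding remarks

The coefficient $\kappa_{0,0}$ measures prior dependence, but it does not tell how much a large sample will transmit. That is decided by the decay of $\kappa_{m,k}$ in $k$, and hence by the Lévy measure near the axes. The Clayton copula with gamma margins collapses for every $\theta>0$, although $\kappa_{0,0}\to0$ as $\theta\to0$. The prior of Example 3 has a fixed positive $\kappa_{0,0}$ and vanishing influence.

The absence of ties is essential. Samples generated by the prior itself are heavily tied, and our results concern instead the usual case of continuous lifetimes. We have not treated non-homogeneous intensities or priors on $\alpha_i$ and $\theta$, and we do not claim that the imbalance in Proposition 2(v) is the smallest that produces collapse.

## Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. In A1–A3 we write $\alpha=\alpha_2$, $A=A_2$ and $a_k=a_{2,k}$.

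By the Glivenko–Cantelli theorem, almost surely $N_2/n\to y$ uniformly on $[0,\tau]$ and, for every interval $J\subset(0,\tau]$,

$$\frac{\#(\mathcal T_2\cap J)}{n}\to\int_Jy\,\mathrm d\Lambda_0,\qquad\sum_{T\in\mathcal T_2\cap J}\frac1{N_2(T)}\to\Lambda_0(J). \tag{A.1}$$

The second limit is the strong consistency of the Nelson–Aalen estimator. We work on this event.

**A1. Proof of Proposition 1.** Put $q_k(\lambda)=h_2(\lambda,k)/a_k$. This is the Laplace transform of a probability measure $Q_k$ on $[0,\infty)$.

**Lemma A.1.** *Condition* (L) *holds if and only if $k\{1-q_k(\lambda)\}$ has a finite limit for every integer $\lambda\ge0$, and the limit is then $(1-\alpha)\varphi(\lambda)$. In this case $\varphi$ extends to the exponent of a possibly killed subordinator, $\Delta\varphi(m)$ decreases to its drift, and*

$$k^{2-\alpha}\kappa_{m,k}\to(1-\alpha)A\,\Delta\varphi(m)\qquad(k\to\infty). \tag{A.2}$$

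*Proof.* Let $M(\varepsilon)$ be the numerator in (3.1) and $\widehat M$ its Laplace–Stieltjes transform. The denominator is asymptotic to $A(1-\alpha)\varepsilon^{2-\alpha}/\Gamma(3-\alpha)$.

Karamata's theorem (Bingham, Goldie and Teugels, 1987, Theorem 1.7.1′) states that, for non-decreasing $M$, $r>0$ and $b\in[0,\infty)$, one has $\varepsilon^{-r}M(\varepsilon)\to b/\Gamma(1+r)$ at $0$ if and only if $z^r\widehat M(z)\to b$ at $\infty$. Thus (3.1) is equivalent to $z^{2-\alpha}\widehat M(z)\to A(1-\alpha)\varphi(\lambda)$. Since $xe^{-x}\le1-e^{-x}\le x$,

$$\widehat M(k+1)\le a_k\{1-q_k(\lambda)\}\le\widehat M(k).$$

The equivalence follows from (2.2) and the monotonicity of $\widehat M$. The identity $\kappa_{m,k}=a_k\{q_k(m)-q_k(m+1)\}$ then gives (A.2).

Finally, consider the finite measures $k(1-e^{-x})Q_k(\mathrm dx)/(1-\alpha)$ on $[0,\infty]$. Their integrals of $(e^{-x})^m$ converge to $\Delta\varphi(m)$ for every integer $m\ge0$. They therefore converge weakly to a finite measure $H$, and

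$$\varphi(\lambda)=\int_{[0,\infty]}\frac{1-e^{-\lambda x}}{1-e^{-x}}\,H(\mathrm dx),\qquad\lambda>0.$$

This is a Laplace exponent with drift $H\{0\}=\lim_m\Delta\varphi(m)$ and killing rate $H\{\infty\}$. □

*Part* (i). Take $f=(0,\lambda\mathbb 1_{(0,t]})$ in (2.4), with $\lambda$ an integer. The exponential factor tends to one, because its integrand is at most $\lambda a_{N_2(\tau)}$.

The finite measure $v_1e^{-mx_1}\mathrm d\nu$ charges $\{x_2<\varepsilon\}$ for each $\varepsilon>0$, since $\nu(x_1>0)=\infty$ and $\nu(x_2\ge\varepsilon)<\infty$. Hence $h_1(m,k+\lambda)/h_1(m,k)\to1$ as $k\to\infty$, and the factors from $\mathcal T_1$ tend to one.

For the factors from $\mathcal T_2$, dominated convergence gives

$$\int(1-e^{-mx_1})\,v_2^{\,r}\,e^{-kx_2}\,\mathrm d\nu=o(k^{-r}),\qquad r=1,2. \tag{A.3}$$

With (2.2), this yields $h_2(m,k+1)/h_2(m,k)=1-(1-\alpha+o(1))/k$ for each $m\le n_1$. By (A.1), the posterior moment of $S_2(t)$ of order $\lambda$ tends to $e^{-\lambda\Lambda(t)}$.

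*Part* (ii). As $S_1$ is bounded, it suffices to prove convergence of its joint moments. Take $f_2=0$ in (2.4), and let $f_1=f$ be a finite sum of indicators of intervals $(0,t_j]\subset(0,\tau]$. The pair $(N_1,f)$ is a step function with finitely many integer values $(m,\lambda)$, while $N_2\to\infty$ uniformly on $(0,\tau]$.

As $k\to\infty$, dominated convergence gives

$$\psi(m+\lambda,k)-\psi(m,k)\to\psi^0(m+\lambda)-\psi^0(m).$$

By Lemma A.1,

$$\log\frac{h_2(m+\lambda,k)}{h_2(m,k)}=-\frac{(1-\alpha)\{\varphi(m+\lambda)-\varphi(m)\}+o(1)}{k}.$$

Summing over $\mathcal T_2$ with (A.1), we obtain the exponential factor in (3.3).

For the factors from $\mathcal T_1$ we use (2.3). If $\psi^0\ne0$, then $h_1(m,k)\to\Delta\psi^0(m)>0$. If $\psi^0=0$, summing (A.2) gives $h_1(m,k)/a_k\to\Delta\varphi(m)$, which is positive when $\varphi$ is not constant on $(0,\infty)$. In both cases $h_1(m+\lambda,k)/h_1(m,k)\to\Delta\chi(m+\lambda)/\Delta\chi(m)$.

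*Part* (iii). Fix an integer $\lambda\ge1$ and put $g_k=1-q_k(\lambda)$. The posterior moment of $S_1(t)$ of order $\lambda$ is $\prod_{k=N_2(t)}^{n-1}(1-g_k)$, and by assumption it has a positive limit.

The sequence $a_kg_k$ is non-increasing. Hence, for $s\in(0,1)$, (2.2) gives

$$(1+o(1))(1-s)s^{1-\alpha}\,ng_n\ \le\sum_{sn\le k<n}g_k\ \le\ (1+o(1))(1-s)s^{\alpha-1}\,ng_{\lceil sn\rceil}. \tag{A.4}$$

For $s>S_0(\tau)$ the middle term is bounded, so $g_n=O(1/n)$. It follows that, for $s=S_0(t)$, the middle term differs by $o(1)$ from minus the logarithm of the posterior moment. It therefore has a finite limit $F(s)$ for each $s\in[S_0(\tau),1]$.

Splitting the sum shows that $F(ss')=F(s)+F(s')$ for $s,s'$ near one. As $F$ is monotone, $F(s)=-\ell\log s$ near one, for some $\ell\ge0$. Letting first $n\to\infty$ and then $s\uparrow1$ in (A.4), we get $\limsup ng_n\le\ell\le\liminf ng_n$. Lemma A.1 now gives (L).

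*Part* (iv). By (2.5), (2.2) and (A.1), for all large $n$,

$$-\log\hat S_1(t)\ge c\,n^{2-\alpha}\kappa_{n_1,n}, \tag{A.5}$$

with $c$ independent of the first sample. For fixed $n_1$, restricting the integral that defines $\kappa$ to $x_1\le1$ and $x_2\le1/n$ gives

$$\kappa_{n_1,n}\ge c\,e^{-n_1}\int_0^{1/n}x\,\mathrm E_x[X\mathbb 1_{\{X\le1\}}]\,\nu_2(x)\,\mathrm dx .$$

By (3.4) and (2.1), the right-hand side of (A.5) diverges. □

**A2. Proof of Proposition 2.** Differentiating $C_\theta$ in its second argument gives

$$\mathbb P_x[X>z]=G\Big(\frac{U_1(z)}{U_2(x)}\Big),\qquad G(r)=(1+r^{-\theta})^{-1-1/\theta}.$$

One has $c\min\{1,r^{1+\theta}\}\le G(r)\le\min\{1,r^{1+\theta}\}$, and $G(r)\sim r^{1+\theta}$ at $0$. As $x\downarrow0$, $U_i(x)\sim A_ix^{-\alpha_i}/\{\alpha_i\Gamma(1-\alpha_i)\}$ if $\alpha_i>0$, and $U_i(x)\sim A_i\log(1/x)$ if $\alpha_i=0$. For $\lambda>0$, the quantity in (3.2) is

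$$\frac\lambda x\int_0^\infty e^{-\lambda z}\,G\Big(\frac{U_1(z)}{U_2(x)}\Big)\mathrm dz. \tag{A.6}$$

In cases (i)–(iv) we verify (3.2) or (3.4). The claims about the posterior then follow from Proposition 1.

(i) Suppose first that $\alpha_2<1/(1+\theta)$, and choose $z_0<1$ with $U_1(z_0)>U_1(1)$. Then $\mathbb P_x[z_0<X\le1]\sim c\,U_2(x)^{-1-\theta}$, while $xU_2(x)^{1+\theta}\to0$. This gives (3.4).

In the remaining cases $\alpha_1\ge\alpha_2\ge1/(1+\theta)$, so $\mathbb P_x[X>1]=O(x)$. For a small fixed $z_0$,

$$\mathrm E_x[X\wedge1]\ge c\int_0^{z_0}\min\{1,(x^{\alpha_2}z^{-\alpha_1})^{1+\theta}\}\,\mathrm dz .$$

This is at least $c\,x^{\alpha_2/\alpha_1}$ if $\alpha_2<\alpha_1$, and at least $c\,x\log(1/x)$ if $\alpha_1=\alpha_2=1/(1+\theta)$. Again (3.4) holds.

(ii) Substitute $z=xu$ in (A.6). The integrand tends to $G(A_1u^{-\alpha}/A_2)$. Since $e^{-\lambda z}U_1(z)^{1+\theta}\le Cz^{-\alpha(1+\theta)}$ for all $z>0$, it is dominated by $\min\{1,Cu^{-\alpha(1+\theta)}\}$, which is integrable. The limit is $d\lambda$.

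(iii) Here $xU_2(x)^{1+\theta}\to\{A_2/(\alpha_2\Gamma(1-\alpha_2))\}^{1+\theta}$, and $e^{-\lambda z}U_1(z)^{1+\theta}$ is integrable. By dominated convergence, (A.6) tends to

$$\lambda\int_0^\infty e^{-\lambda z}\{\alpha_2\Gamma(1-\alpha_2)U_1(z)/A_2\}^{1+\theta}\,\mathrm dz .$$

(iv) Choose $\beta\in(\alpha_*,\alpha_2)$. Then $G(r)\le r^{1/\beta}$, and $e^{-\lambda z}U_1(z)^{1/\beta}$ is integrable. Thus (A.6) is $O(x^{\alpha_2/\beta-1})$, which tends to zero.

(v) Put $m=n_1$, so that $m\le n$ eventually. Consider the rectangle $[1/(2m),1/m]\times[1/(2n),1/n]$. On it, $U_1$ is of order $\log m$ and $U_2$ is of order $\log n$. The copula density $(1+\theta)(uv)^\theta(u^\theta+v^\theta)^{-2-1/\theta}$ is therefore at least $c(\log m)^\theta(\log n)^{-1-\theta}$. Each side of the rectangle has marginal Lévy measure at least $c$, and the integrand of $\kappa_{m,n}$ is at least $c/(mn)$. Hence

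$$n^2\kappa_{m,n}\ge c\,\frac nm\,\frac{(\log m)^\theta}{(\log n)^{1+\theta}}.$$

This is at least $cn/(m\log m)$ when $n\le m^2$, and at least $c\sqrt n/(\log n)^{1+\theta}$ otherwise. Both bounds diverge, and (A.5) concludes the proof. □

**A3. Proof of Proposition 3.** Fix an integer $r\ge0$ and put $K(z)=\kappa_{r,z}$. For $m,k\ge r$, the point $(m,k)$ lies on the segment joining $(r,m+k-r)$ to $(m+k-r,r)$. The function $\kappa$ is convex, and by symmetry it takes the same value at both endpoints. Thus $\kappa_{m,k}\le K(m+k-r)$. Summing over $k\ge r$, we obtain

$$\sum_{j\ge m}K(j)\ \ge\ R(m)-\sum_{k<r}\kappa_{m,k}\ \ge\ (\pi+o(1))\,A\,m^{\alpha-1}, \tag{A.7}$$

because the subtracted sum is $o(1/m)$ by (A.3) and symmetry.

Under (L), the left-hand side of (A.7) is $(\Delta\varphi(r)+o(1))Am^{\alpha-1}$, by (A.2). So $\Delta\varphi(r)\ge\pi$ for every $r$, and $d\ge\pi$.

To prove (5.1), take $r=n_1$ and $b>1$. Put $y_j=b^{-j}$, and split $(0,t]$ into the finitely many non-empty intervals $J_j=\{u\le t:\ y_j/b<y(u)\le y_j\}$. For all large $n$, the interval $J_j$ contains at least $b^{-2}ny_j\Lambda_0(J_j)$ points of $\mathcal T_2$. At each of them $b^{-2}ny_j\le N_2(T)\le bny_j$, and so $a_{N_2(T)}\le b^3A(ny_j)^{\alpha-1}$. By (2.5),

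$$-\log\hat S_1(t)\ge b^{-5}B_n,\qquad B_n=\frac1A\sum_j\Lambda_0(J_j)\,(ny_j)^{2-\alpha}K(bny_j).$$

Since $K$ is non-increasing, (A.7) gives $\int_z^\infty K\ge(\pi+o(1))Az^{\alpha-1}$. Therefore, as $M\to\infty$,

$$\sum_{n\ge M}n^{\alpha-2}B_n\ \ge\ \sum_j\frac{\Lambda_0(J_j)\,y_j^{1-\alpha}}{Ab}\int_{bMy_j}^\infty K\ \ge\ (\pi+o(1))\,b^{\alpha-2}\Lambda_0(t)\,M^{\alpha-1}.$$

As $\sum_{n\ge M}n^{\alpha-2}\sim M^{\alpha-1}/(1-\alpha)$, it follows that $\limsup B_n\ge b^{\alpha-2}\pi\Lambda(t)$. Let $b\downarrow1$ and apply Proposition 1(i). □

**A4. Proof of Proposition 4.** It is enough to treat $I_1$. By (2.2), $(k+1)a_{i,k}$ is bounded away from zero and infinity.

*Lower bound.* Let the first sample consist of $m$ units censored at $\tau$. Given this sample alone, the posterior mean of $S_1(\tau)$ is $e^{-\gamma(\tau)a_{1,m}}\ge1-C/(m+1)$.

Let the second sample have $k+1$ units. Of these, $\lfloor(1-\eta)(k+1)\rfloor$ die at distinct times before $\tau$, and the rest are censored at $\tau$. These data are admissible. If there is at least one death, (2.5) gives $\hat S_1(\tau)\le\exp\{-c(k+1)^2\kappa_{m,k}\}$. For the finitely many $k$ with no deaths, $(k+1)^2\kappa_{m,k}\le Ca_{1,m}\le C/(m+1)$. The Wasserstein distance is at least the difference of the means, so the lower bound follows on taking the supremum over $k$.

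*Upper bound.* Since $I\le1$, we may assume that $\omega(0)<\infty$ and $\omega(m)\to0$. We have $\kappa_{m,k}\le\omega(k)/(m+1)^2$ and $\kappa_{m,k}\le\omega(m)/(k+1)^2$. Using the first bound for $k\le m$ and the second for $k>m$, we get

$$R(m)\le2\bar\omega(m)/(m+1)=o(1/m). \tag{A.8}$$

Hence $\Delta\psi^0(m)=a_{1,m}-R(m)\sim A_1/m$. In particular $\psi^0\ne0$, so $\Delta\psi^0(m)>0$ for all $m$. By (2.3), and by the same argument for the second group,

$$h_1(m,k)\ge\frac c{m+1},\qquad h_2(m,k)\ge\frac c{k+1}\qquad\text{for all }m,k. \tag{A.9}$$

Each survival function is a product of factors $1-V$ over its atoms, where $V=1-e^{-x_1}$. Under any coupling, therefore, $\sup_{t\le\tau}|S_1-S_1'|\le\sum|V-V'|$, the sum being over locations in $(0,\tau]$. Primes refer to the posterior given $\boldsymbol D_1$ alone. We couple the three kinds of atoms separately.

(a) *Atoms at random locations.* The two-sample Poisson process is obtained from the one-sample process by keeping each point with probability $e^{-N_2(t)x_2}$. Only points with $x_2>0$ can be deleted. Their expected contribution is at most $\gamma(\tau)R(m)$.

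(b) *Deaths in the second group.* Here $V'=0$ and, by (A.9),

$$\mathrm EV=\frac{\kappa_{N_1(T),N_2(T)}}{h_2(N(T))}\le\frac{C\omega(m)}{N_2(\tau)+1}.$$

There are at most $N_2(\tau)/\eta$ such deaths, so they contribute at most $C\omega(m)$.

(c) *Deaths in the first group.* Let $N(T)=(l,k)$. Draw $(x_1,x_2)$ from $v_1e^{-lx_1}\mathrm d\nu/a_{1,l}$ and set $V'=v_1$. With probability $e^{-kx_2}$ set $V=V'$. Otherwise, draw $V$ independently from its two-sample law. This is rejection sampling, so $V$ has the two-sample law, and

$$\mathrm E|V-V'|\le\frac1{a_{1,l}}\int_{\{x_2>0\}}v_1^2e^{-lx_1}\,\mathrm d\nu+\frac{R(l)}{a_{1,l}}\cdot\frac{\int v_1^2e^{-lx_1}\,\mathrm d\nu}{h_1(l,k)}.$$

Apply $v_1e^{-jx_1}\le1/(j+1)$ with $j=\lceil l/2\rceil$, and then (A.9) and (A.8). The right-hand side is at most $CR(\lfloor l/2\rfloor)\le C\bar\omega(l)/(l+1)$. Since $l\ge N_1(\tau)\ge m$ and there are at most $N_1(\tau)/\eta$ such deaths, they contribute at most $C\bar\omega(m)$.

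Adding (a), (b) and (c) proves (6.1). □

**A5. Proof of Corollary 1.** (i) If $\omega(0)<\infty$ and $p<1$, then $\omega(m)=o(m^{-p})$ implies $\bar\omega(m)=o(m^{-p})$. Both implications now follow from (6.1).

(ii) By (A.2), $\sup_k(k+1)^2\kappa_{m,k}$ is finite and at least $A_2d$. Suppose that $d=0$ and let $\varepsilon>0$. Choose $m_0$ and then $k_0$ such that $(k+1)^2\kappa_{m_0,k}<\varepsilon$ for $k\ge k_0$. By monotonicity, the same holds with any $m\ge m_0$ in place of $m_0$. For each $k<k_0$, one has $\kappa_{m,k}\to0$ as $m\to\infty$. So the supremum tends to zero exactly when $d=0$. Exchange the groups and apply (i) with $p=0$.

(iii) Since $I$ is non-increasing, the assumption implies $I(m)\to0$. By (6.1), there is an $m_0\ge1$ such that $\omega(m)\le C\{I(m)+1/m\}$ for $m\ge m_0$. Hence

$$\sum_{m,k\ge m_0}\kappa_{m,k}\le2\sum_{m\ge m_0}\omega(m)\sum_{k\ge m}\frac1{(k+1)^2}\le2\sum_{m\ge m_0}\frac{\omega(m)}m<\infty .$$

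Each of the finitely many remaining rows and columns has sum at most $\max\{a_{1,0},a_{2,0}\}$. The claim follows from (2.3).

(iv) Take the margins $e^{-x}/x$. Put the density $e^{-x}/\{x\log(1/x)\}$, for $0<x<1/e$, on the diagonal, and the remaining marginal mass on the axes. The diagonal part has infinite mass. With $s=m+k$,

$$\kappa_{m,k}\le\int_0^{1/e}\frac{xe^{-sx}}{\log(1/x)}\,\mathrm dx\le\frac C{(s+1)^2\log(s+2)},$$

as one sees by splitting the integral at $s^{-1/2}$ for large $s$. Thus $\omega(m)$ and $\bar\omega(m)$ are $O(1/\log m)$. □

**A6. Proof of Proposition 5.** Let $\rho$ be a finite version of the Lévy density of $\xi$, and put $g(x)=xe^{-2x}/\{2(1+\rho(x))\}$. Then

$$0<g(x)\le x\wedge1,\qquad g(x)\rho(x)\le\frac{e^{-x}}{2x},\qquad\int_0^\infty g\rho\le\frac18 .$$

Give the shared jumps the density

$$A\rho(x_1)\mathbb 1_{\{x_2<g(x_1)\}}+A\rho(x_2)\mathbb 1_{\{x_1<g(x_2)\}}. \tag{A.10}$$

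Each margin of (A.10) equals $Ag(x)\rho(x)+A\int_{\{g>x\}}\rho$. The second term vanishes for $x\ge1$. For $x<1$, Markov's inequality bounds it by $A/(8x)\le Ae^{-x}/(2x)$. The margins are thus at most $Ae^{-x}/x$, and we place the difference on the axes.

In (3.1), the denominator is asymptotic to $A\varepsilon^2/2$, and the axes do not contribute to the numerator. The first term of (A.10) contributes

$$\frac A2\int_0^\infty(1-e^{-\lambda x})\,\{\varepsilon\wedge g(x)\}^2\rho(x)\,\mathrm dx .$$

The second contributes at most $\frac12A\lambda\varepsilon^2\int_0^\varepsilon x\rho(x)\,\mathrm dx=o(\varepsilon^2)$. By dominated convergence, (L) holds with $\varphi(\lambda)=\int_0^\infty(1-e^{-\lambda x})\rho(x)\,\mathrm dx$. By symmetry and Corollary 1(ii), $I(m)\to0$. □

## References

Bingham, N.H., Goldie, C.M. and Teugels, J.L. (1987). *Regular variation.* Cambridge University Press, Cambridge.

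Camerlenghi, F., Lijoi, A. and Prünster, I. (2021). Survival analysis via hierarchically dependent mixture hazards. *Ann. Statist.* **49**, 863–884.

Dey, J., Erickson, R.V. and Ramamoorthi, R.V. (2003). Some aspects of neutral to the right priors. *Internat. Statist. Rev.* **71**, 383–401.

Doksum, K. (1974). Tailfree and neutral random probabilities and their posterior distributions. *Ann. Probab.* **2**, 183–201.

Epifani, I. and Lijoi, A. (2009). Nonparametric priors for vectors of survival functions. *Carlo Alberto Notebooks* **132**. Published in *Statistica Sinica* **20** (2010), 1455–1484.

Griffin, J.E. and Leisen, F. (2017). Compound random measures and their use in Bayesian non-parametrics. *J. Roy. Statist. Soc. Ser. B* **79**, 525–545.

Gu, J. and Yin, G. (2024). Unit information Dirichlet process prior. *Biometrics* **80**, ujae091.

Hahn, P.R. (2019). An illustration of the risk of borrowing information via a shared likelihood. arXiv:1905.09715.

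Kalbfleisch, J.D. (1978). Non-parametric Bayesian analysis of survival time data. *J. Roy. Statist. Soc. Ser. B* **40**, 214–221.

Kallsen, J. and Tankov, P. (2006). Characterization of dependence of multidimensional Lévy processes using Lévy copulas. *J. Multivariate Anal.* **97**, 1551–1572.

Kim, Y. and Lee, J. (2001). On posterior consistency of survival models. *Ann. Statist.* **29**, 666–686.

Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *Ann. Statist.* **32**, 1492–1512.

Lijoi, A. and Nipoti, B. (2014). A class of hazard rate mixtures for combining survival data from different experiments. *J. Amer. Statist. Assoc.* **109**, 802–814.

Nguyen, X. (2016). Borrowing strength in hierarchical Bayes: posterior concentration of the Dirichlet base measure. *Bernoulli* **22**, 1535–1571.

Riva-Palacio, A. and Leisen, F. (2018). Bayesian nonparametric estimation of survival functions with multiple-samples information. *Electron. J. Statist.* **12**, 1330–1357.

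Riva-Palacio, A., Leisen, F. and Griffin, J.E. (2022). Survival regression models with dependent Bayesian nonparametric priors. *J. Amer. Statist. Assoc.* **117**, 1530–1539.
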